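\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\idc}{\mathbf{1}}
\newcommand{\ssigma}{\boldsymbol\sigma}
\newcommand{\eeta}{\boldsymbol\eta}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\vspace{1mm}\noindent\textbf{Proof:}}{\hfill$\Box$\par\vspace{3mm}}

\begin{document}

\title{Throughput Optimality of Delayed CSMA with Concave Sublogarithmic Weights: A Flow Balance Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The delayed CSMA algorithm of Kwak, Lee and Eun obtains each schedule by a Glauber update of the schedule used $T$ slots earlier. Their main theorem says that, on any finite conflict graph with Bernoulli arrivals, the algorithm is throughput optimal, in the sense of stability in the mean, when the link weights are $\log\log$ of the queue lengths with a floor set by the longest queue. Its proof rests on the network adiabatic method, which uses mixing estimates to track a moving stationary distribution. In this paper, we give a short, self-contained proof that needs no mixing estimate and no tracking. We observe that, over any time interval, the updates enter and leave a given set of schedules equally often, up to an error of $T$. This count bounds the time spent in each schedule well enough for a Lyapunov argument. The same proof covers every concave increasing weight function with $h(0)=0$ and $h(q)=o(\log q)$. It also shows that the floor can be dropped, so that no link needs to know any queue length but its own.
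\end{abstract}

\section{Introduction}

A wireless scheduler is throughput optimal if it keeps the queues stable for all arrival rates strictly inside the capacity region. Max-weight scheduling~\cite{TE92} has this property, but it solves a global optimization problem in every slot. CSMA algorithms based on the Glauber dynamics~\cite{JW10,RSS09,NTS12} replace that optimization by local random updates whose stationary distribution favors heavy schedules. Kwak, Lee and Eun~\cite{KLE13} introduced \emph{delayed CSMA}, which updates the schedule of $T$ slots ago in order to weaken the correlations in the service process. Their main theorem~\cite[Proposition~5]{KLE13} states that throughput optimality holds for every finite $T$.

The difficulty in such theorems is that the weights depend on the queues, which in turn depend on the past schedules. The standard solution is the network adiabatic method of Rajagopalan, Shah and Shin~\cite{RSS09}, developed in~\cite{SS12,GS10} and adapted to order $T$ in~\cite{KLE13}. One bounds the spectral gap by Cheeger's inequality, bounds the motion of the stationary distribution per slot, and combines the two in a recursion showing that the law of the schedule follows this distribution after a burn-in period. Since the weight of a short queue moves too fast for this recursion, all weights are given a floor that depends on the longest queue in the network. The floor was conjectured to be unnecessary~\cite{RSS09,SS12}.

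Other treatments of the feedback are available for related algorithms. In~\cite{ShinSuk14}, the weights are rounded so that they change only occasionally, and a floor is retained. In~\cite{SST11}, the links avoid global information by running an estimator of their neighbors' weights. In~\cite{CBMSW19,Castiel20}, scaling limits are derived from a Poisson equation. This requires a spectral gap and regularity estimates for the solution, and the resulting averaging bound applies while all queues are large.

In this paper, we prove the theorem of~\cite{KLE13} without showing that the schedule is ever close to stationarity. It is enough that the expected fraction of time spent in each schedule is at most $R$ times its stationary probability, even for a very large $R$, because this costs only $\log R$ in weight. Such a bound follows from counting transitions across cuts of the set of schedules. The proof uses no external result beyond Jensen's inequality, and it treats all orders $T$, and both single-site and parallel updates, at once. Since it does not need the weights to vary slowly, it also works without the floor. This settles the conjecture above for the slotted model and the stability criterion of~\cite{KLE13}, a conclusion we have not found in the literature.

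Several ingredients come from earlier work. That bounded relative changes in transition probabilities cause bounded relative changes in the stationary distribution is classical; see O'Cinneide~\cite{OC93}. Closest to our argument is Lemma~1 of Shah and Shin~\cite{SS10}, which uses this principle, through the Markov chain tree theorem, to show that a non-reversible CSMA chain with \emph{fixed} weights has nearly maximal mean weight. For changing weights, they still rely on mixing and the adiabatic method. Our contribution is a finite-time form of the principle that absorbs the changing weights and the delay themselves. The Lyapunov function and the use of a state-dependent time horizon are standard~\cite{SS12,ShinSuk14}.

Section~2 sets up the model. Section~3 explains the idea and proves the bound on the time spent in each schedule. Section~4 states and proves the throughput result, and Section~5 concludes.

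\section{Preliminaries}

\subsection{Network Model}

Let $\N$ be a set of $N\geq 1$ links, forming the vertices of a conflict graph. The set $\Omega\subseteq\{0,1\}^{\N}$ of \emph{feasible schedules} consists of the indicator vectors of its independent sets. We write $\ssigma(t)\in\Omega$ for the schedule in slot $t$, and $A(t)\in\{0,1\}^{\N}$ for the arrivals, which are independent of the past and have mean $\eeta$. Starting from any fixed vector $Q(0)$ of non-negative integers, the queues obey
\begin{equation}
Q_v(t)=[Q_v(t-1)+A_v(t)-\sigma_v(t)]^+,\qquad t\geq 1. \label{eq:queue}
\end{equation}
Put $Q_{\max}(t)=\max_v Q_v(t)$. Let $\F_s$ be the history up to the end of slot $s$, and let $\pr_s$ and $\Ex_s$ denote probability and expectation given $\F_s$. For a vector $w$ of link weights, we write
\[
\|w\|=\sum_{v\in\N}|w_v|,\qquad w^*=\max_{x\in\Omega}\,w\cdot x .
\]

\subsection{Delayed CSMA}

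A \emph{Glauber update} of $x\in\Omega$ with weights $w$ begins by drawing a conflict-free set of links $\D$, the \emph{decision schedule}, from a fixed distribution. Each $v\in\D$ that has no active neighbor in $x$ is then independently made active with probability $e^{w_v}/(1+e^{w_v})$, and inactive otherwise. All other links keep their states. We assume only that every link belongs to $\D$ with positive probability, which includes the single-site and parallel rules of~\cite{KLE13}. Let $P_w$ be the transition matrix of this update, and put
\[
\pi_w(x)=\frac{e^{w\cdot x}}{Z_w},\qquad Z_w=\sum_{y\in\Omega}e^{w\cdot y}.
\]

Delayed CSMA of order $T\geq1$ starts from $\ssigma(0)=\cdots=\ssigma(T-1)=0$. Afterwards it updates the schedule of $T$ slots ago, using the latest weights:
\begin{equation}
\pr_{t-1}\{\ssigma(t)=y\}=P_{W(t-1)}\big(\ssigma(t-T),y\big),\qquad t\geq T. \label{eq:delayed}
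\end{equation}
Given a weight function $h$ and a floor parameter $\theta\geq0$, the weights are
\begin{equation}
W_v(t)=\max\big\{h(Q_v(t)),\ \theta\,h(Q_{\max}(t))\big\}. \label{eq:weights}
\end{equation}

\subsection{Capacity Region and Stability}

The capacity region $\mathbb{C}$ is the convex hull of $\Omega$. As in~\cite{ESP05,KLE13}, we call the network \emph{stable} (in the mean) if
\begin{equation}
\limsup_{K\to\infty}\frac1K\sum_{t=0}^{K-1}\Ex\bigg[\Big(\sum_{v\in\N}h^2(Q_v(t))\Big)^{1/2}\bigg]<\infty. \label{eq:stability}
\end{equation}
The theorem of~\cite{KLE13} asserts (\ref{eq:stability}) for all $\epsilon>0$, all $\eeta\in(1-\epsilon)\mathbb{C}$ and all $T$, when $h(q)=\log\log(q+e)$ and $\theta=\epsilon/(2N)$.

\section{Flow Balance under Delayed Glauber Dynamics}

\subsection{Motivation and Our Approach}

Suppose that the largest weight is currently $m$, and regard $N$ and $T$ as constants. With the weights frozen, the stationary chain crosses every cut of $\Omega$ at rate at least $e^{-O(m)}$. A frame of $L=e^{O(m)}$ slots is therefore long enough for this flow to outweigh an imbalance of $T$ crossings. During the frame each queue moves by at most $L$, so each weight moves by at most $h(L)=o(m)$, however short its queue is. This is too much for the frozen stationary distribution to be a good approximation. We will see, however, that moving the weights by $d$ costs only $O(d+1)$ in the average weight of the schedule. A loss of $o(m)$ is harmless, because the slack in the arrival rates gains $\epsilon m$.

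\subsection{Flows under Fixed Weights}

For a matrix $F$ indexed by $\Omega$, write $F(S,S')=\sum_{x\in S,\,y\in S'}F(x,y)$. A \emph{cut} is a nonempty proper subset $S$ of $\Omega$. Let $\Phi_w(x,y)=\pi_w(x)P_w(x,y)$ be the stationary flow. The following facts are standard (compare~\cite{NTS12,SS12,GS10}), and we include their proof.

\begin{lemma}\label{lem:fixed}
There is a constant $c>0$ such that, for all weights $w,w'\geq0$, all $x,y\in\Omega$ and all cuts $S$,
\begin{gather}
P_{w'}(x,y)\leq e^{\|w-w'\|}P_w(x,y), \label{eq:ratio}\\
\Phi_w(S,S^c)=\Phi_w(S^c,S)\geq c\,e^{-2\|w\|}. \label{eq:cut}
\end{gather}
\end{lemma}

\begin{pf}
Given $\D$, the probability of moving from $x$ to $y$ is either zero for all $w$, or a product of factors $e^{w_vy_v}/(1+e^{w_v})$ over a set of links that does not depend on $w$. The logarithm of such a factor is $1$-Lipschitz in $w_v$. Averaging over $\D$ gives (\ref{eq:ratio}).

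Given $\D$, the update resamples the links in $\D$ from $\pi_w$ conditioned on the other links. Hence $\Phi_w$ is symmetric. Any nonempty schedule moves to a smaller one with positive probability, so the empty schedule can be reached from every state, and by symmetry the chain is irreducible. Thus $c=\min_S\Phi_0(S,S^c)$, taken over all cuts, is positive. Finally, $P_w\geq e^{-\|w\|}P_0$ by (\ref{eq:ratio}), and $\pi_w(x)\geq e^{-\|w\|}/|\Omega|=e^{-\|w\|}\pi_0(x)$. Multiplying these gives (\ref{eq:cut}).
\end{pf}

\subsection{Flows under Changing Weights}

The next lemma is the main step. It allows the weights to depend on the past in any way, provided that they stay within distance $d$ of a fixed vector. The distance $d$ need not be small.

\begin{lemma}\label{lem:frame}
Fix $s\geq0$ and condition on $\F_s$. Let $w\geq0$, let $L\geq Te^{2\|w\|}/c$ be an integer, and suppose that $\|W(t)-w\|\leq d$ almost surely for $s\leq t\leq s+L+T$. Then the mean service vector $\bar\ssigma=\frac1L\sum_{t=s+1}^{s+L}\Ex_s[\ssigma(t)]$ satisfies
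\[
w\cdot\bar\ssigma\ \geq\ w^*-2|\Omega|(d+1).
\]
\end{lemma}

\begin{pf}
Define the occupation measure and the actual flow by
\[
\nu(x)=\frac1L\sum_{t=s+1}^{s+L}\pr_s\{\ssigma(t)=x\},\qquad
F(x,y)=\frac1L\sum_{t=s+1}^{s+L}\pr_s\{\ssigma(t)=x,\ \ssigma(t+T)=y\}.
\]
By (\ref{eq:delayed}), the summand in $F(x,y)$ equals $\Ex_s[\idc\{\ssigma(t)=x\}P_{W(t+T-1)}(x,y)]$. Writing $r(x)=\nu(x)/\pi_w(x)$ and applying (\ref{eq:ratio}) inside the expectation, we get
\begin{equation}
e^{-d}\,r(x)\,\Phi_w(x,y)\ \leq\ F(x,y)\ \leq\ e^{d}\,r(x)\,\Phi_w(x,y). \label{eq:compare}
\end{equation}
For any cut $S$, the net flow out of $S$ is a telescoping sum:
\begin{equation}
F(S,S^c)-F(S^c,S)=\frac1L\sum_{t=s+1}^{s+L}\Big(\pr_s\{\ssigma(t)\in S\}-\pr_s\{\ssigma(t+T)\in S\}\Big)\leq\frac TL. \label{eq:balance}
\end{equation}

Now let $a\geq1$, and suppose that $S=\{x:r(x)>a\}$ is nonempty. Since $\nu$ and $\pi_w$ both have total mass one, $S\neq\Omega$. Put $\phi=\Phi_w(S,S^c)=\Phi_w(S^c,S)$. By (\ref{eq:cut}) and the choice of $L$, we have $T/L\leq\phi$. So (\ref{eq:compare}) and (\ref{eq:balance}) give
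\[
e^{-d}\,\phi\,\min_{x\in S}r(x)\ \leq\ F(S,S^c)\ \leq\ F(S^c,S)+\phi\ \leq\ (e^{d}a+1)\,\phi ,
\]
and hence $\min_{x\in S}r(x)\leq2e^{2d}a$. In other words, multiplying $a$ by $2e^{2d}$ removes at least one schedule from $S$. Starting from $a=1$, none is left after $|\Omega|$ steps. Therefore $\nu\leq R\,\pi_w$ with $R=(2e^{2d})^{|\Omega|}$.

Since $Z_w\geq e^{w^*}$, it follows that $\nu(x)\,e^{w^*-w\cdot x}\leq R$ for every $x$. As $\bar\ssigma=\sum_x\nu(x)\,x$, Jensen's inequality yields
\[
w^*-w\cdot\bar\ssigma\ \leq\ \log\sum_{x\in\Omega}\nu(x)\,e^{w^*-w\cdot x}\ \leq\ \log(R\,|\Omega|)\ \leq\ 2|\Omega|(d+1),
\]
as claimed.
\end{pf}

\section{Throughput Optimality}

We now insert Lemma~\ref{lem:frame} into the usual max-weight drift computation. Proposition~5 of~\cite{KLE13} is the case $h(q)=\log\log(q+e)$, $\theta=\epsilon/(2N)$ of the following.

\begin{proposition}\label{prop:TO}
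Let $h:[0,\infty)\to[0,\infty)$ be increasing and concave, with $h(0)=0$ and $h(q)=o(\log q)$ as $q\to\infty$. Let $\epsilon>0$ and $0\leq\theta\leq\epsilon/(2N)$. Then, for every order $T\geq1$ and every arrival rate $\eeta\in(1-\epsilon)\mathbb{C}$, delayed CSMA with the weights (\ref{eq:weights}) satisfies (\ref{eq:stability}).
\end{proposition}

\begin{pf}
We may assume $\epsilon<1$, since otherwise $\eeta=0$ and no queue ever grows. Put
\[
V(t)=\sum_{v\in\N}\int_0^{Q_v(t)}h(q)\,dq,\qquad M(t)=h(Q_{\max}(t)).
\]
For $m\geq0$, define
\[
L(m)=\big\lceil Te^{2Nm}/c\,\big\rceil,\qquad d(m)=N\,h\big(L(m)+T\big).
\]
The function $d(m)$ is non-decreasing, and it is $o(m)$ because $h(q)=o(\log q)$. Hence
\[
B=\sup_{m\geq0}\Big\{4|\Omega|\big(d(m)+1\big)-\frac{\epsilon m}{4}\Big\}
\]
is a finite positive constant.

\smallskip
\emph{Drift over one frame.} Condition on $\F_s$, and set $m=M(s)$, $L=L(m)$, $d=d(m)$, $w=W(s)$ and $u_v=h(Q_v(s))$. From (\ref{eq:weights}), and because any single link is a feasible schedule,
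\begin{equation}
\|w\|\leq Nm,\qquad w^*\geq m,\qquad u\leq w,\qquad \|w-u\|\leq\epsilon m/2. \label{eq:facts}
\end{equation}
Each $Q_v$, and also $Q_{\max}$, moves by at most one per slot, and the assumptions on $h$ give $|h(q)-h(q')|\leq h(|q-q'|)$. So for $s\leq t\leq s+L+T$, each of $h(Q_v(t))$, $M(t)$ and $W_v(t)$ stays within $d/N$ of its value at time $s$. In particular, Lemma~\ref{lem:frame} applies.

Since $h$ is increasing, for $s<t\leq s+L$ we have
\begin{align*}
V(t)-V(t-1)&\leq\sum_v h(Q_v(t))\big(Q_v(t)-Q_v(t-1)\big)\\
&=\sum_v h(Q_v(t))\big(A_v(t)-\sigma_v(t)\big)\ \leq\ u\cdot\big(A(t)-\ssigma(t)\big)+d .
\end{align*}
The equality holds because the truncation in (\ref{eq:queue}) acts only when $Q_v(t)=0$, and $h(0)=0$. Average over the frame, and use (\ref{eq:facts}), the bound $w\cdot\eeta\leq(1-\epsilon)w^*$, and Lemma~\ref{lem:frame}:
\begin{align*}
\frac1L\,\Ex_s\big[V(s+L)-V(s)\big]&\leq u\cdot(\eeta-\bar\ssigma)+d\\
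&\leq(1-\epsilon)w^*-w\cdot\bar\ssigma+\frac{\epsilon m}{2}+d\\
&\leq-\frac{\epsilon m}{2}+2|\Omega|(d+1)+d .
\end{align*}
As $M(t)\leq m+d$ throughout the frame, the definition of $B$ gives
\begin{equation}
\Ex_s\bigg[V(s+L)-V(s)+\frac\epsilon4\sum_{t=s}^{s+L-1}M(t)\bigg]\leq BL. \label{eq:drift}
\end{equation}

\smallskip
\emph{Summing over frames.} Let the frames start at $s_0=0$ and $s_{k+1}=s_k+L(M(s_k))$. Given $K\geq1$, let $\tau$ be the first $s_k$ that is at least $K$. Since $Q_{\max}(t)\leq Q_{\max}(0)+t$ and $h(q)=o(\log q)$, we have the deterministic bound
\[
K\leq\tau\leq K+L\big(h(Q_{\max}(0)+K)\big)=K+o(K).
\]
In particular, all the variables below are bounded for fixed $K$. The event that a frame starts at $s$ belongs to $\F_s$. Multiply (\ref{eq:drift}) by its indicator, take expectations, and sum over $0\leq s<K$. The values of $V$ telescope, and $V(\tau)\geq0$, so
\[
\frac\epsilon4\sum_{t=0}^{K-1}\Ex[M(t)]\ \leq\ V(0)+B\,\Ex[\tau]\ =\ BK+o(K).
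\]
Finally, $\big(\sum_vh^2(Q_v(t))\big)^{1/2}\leq\sqrt N\,M(t)$. Thus the left side of (\ref{eq:stability}) is at most $4B\sqrt N/\epsilon$.
\end{pf}

With $\theta=0$, the algorithm involves neither $Q_{\max}$ nor $\epsilon$. Hence the single local rule $W_v(t)=\log\log(Q_v(t)+e)$ achieves (\ref{eq:stability}) for every $\epsilon>0$ and every $\eeta\in(1-\epsilon)\mathbb{C}$. This includes conventional slotted CSMA, which is the case $T=1$.

\section{Conclusion}

We have derived the throughput optimality of delayed CSMA from the balance of flows across cuts. Lemma~\ref{lem:frame} replaces the spectral gap bound, the $\chi^2$ contraction, the tracking recursion and the burn-in estimate of the adiabatic method, and the delay contributes only the boundary term $T/L$ in (\ref{eq:balance}). For concave sublogarithmic weight functions, the floor on the weights turns out to be unnecessary for stability. Our constant $B$ is at least $|\Omega|$, which can be exponential in the number of links, so the argument gives no useful delay bound. It also makes no claim that the law of the schedule in a given slot is close to stationary, a property that throughput optimality does not require.

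\begin{thebibliography}{99}

\bibitem{Castiel20}
E.~Castiel.
Fluid limits for queue-based CSMA with polynomial rates, homogenization and reflection.
arXiv:2011.06397, 2020.

\bibitem{CBMSW19}
E.~Castiel, S.~Borst, L.~Miclo, F.~Simatos, and P.~Whiting.
Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms.
arXiv:1904.03980, 2019.

\bibitem{ESP05}
A.~Eryilmaz, R.~Srikant, and J.~R. Perkins.
Stable scheduling policies for fading wireless channels.
\emph{IEEE/ACM Transactions on Networking}, 13(2), 2005.

\bibitem{GS10}
J.~Ghaderi and R.~Srikant.
On the design of efficient CSMA algorithms for wireless networks.
arXiv:1003.1364, 2010.

\bibitem{JW10}
L.~Jiang and J.~Walrand.
A distributed CSMA algorithm for throughput and utility maximization in wireless networks.
\emph{IEEE/ACM Transactions on Networking}, 18(3), 2010.

\bibitem{KLE13}
J.~Kwak, C.-H. Lee, and D.~Y. Eun.
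Exploiting the past to reduce delay in CSMA scheduling: A high-order Markov chain approach.
arXiv:1302.3250, 2013.

\bibitem{NTS12}
J.~Ni, B.~Tan, and R.~Srikant.
Q-CSMA: Queue-length based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks.
\emph{IEEE/ACM Transactions on Networking}, 20(3), 2012. arXiv:0901.2333.

\bibitem{OC93}
C.~A. O'Cinneide.
Entrywise perturbation theory and error analysis for Markov chains.
\emph{Numerische Mathematik}, 65, 1993.

\bibitem{RSS09}
S.~Rajagopalan, D.~Shah, and J.~Shin.
Network adiabatic theorem: An efficient randomized protocol for contention resolution.
In \emph{Proceedings of ACM SIGMETRICS/Performance}, pages 133--144, 2009.

\bibitem{SS10}
D.~Shah and J.~Shin.
Efficient queue-based CSMA with collisions.
arXiv:1003.2749, 2010.

\bibitem{SS12}
D.~Shah and J.~Shin.
Randomized scheduling algorithm for queueing networks.
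\emph{Annals of Applied Probability}, 22(1), 2012. arXiv:0908.3670.

\bibitem{SST11}
D.~Shah, J.~Shin, and P.~Tetali.
Efficient distributed medium access.
arXiv:1104.2380, 2011.

\bibitem{ShinSuk14}
J.~Shin and T.~Suk.
Scheduling using interactive optimization oracles for constrained queueing networks.
arXiv:1407.3694, 2014.

\bibitem{TE92}
L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\emph{IEEE Transactions on Automatic Control}, 37(12), 1992.

\end{thebibliography}

\end{document}
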